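# A Converse to the Error Bounds for Projected Equations: On Sparse Systems, Preconditioned TD Matches Every Query Algorithm up to Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximating the solution of $x=Ax+b$ from a subspace. The matrix $A$ and the weights of the norm are known, while $b$ and the basis vectors are accessed one state at a time. Suppose that some algorithm, possibly adaptive and nonlinear, makes $Q$ queries and guarantees error amplification $1/\sqrt{1-\rho^2}$ for all $b$ and all one-dimensional subspaces near a given space $V$. We prove that the equation then has a random sparse preconditioner, of cost polynomial in $Q$ and $1/\varepsilon$, under which its projection on $V$ has modulus at most $\rho+\varepsilon$. This holds for every $A$ with $I-A$ invertible, and the cost depends on neither the dimension nor the conditioning.

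When $A$ has sparse rows, it follows that a simulated projected equation matches the algorithm's amplification within a factor $1+\varepsilon$, on all subspaces of $V$ and with polynomially more queries. Applications include a sharp exploration threshold for policy evaluation and the optimal order of amplification for sparse contractions.

## 1 Introduction

### 1.1 Projected equations and their error bounds

Let $x^*$ solve $x=Ax+b$ in $\mathbb R^n$, where $L=I-A$ is invertible. Fix positive weights $\xi_i$ and write $\|x\|^2=\sum_i\xi_ix_i^2$. Let $\Pi$ be the orthogonal projection on a subspace $S$ of dimension $k$. Temporal difference (TD) methods approximate $x^*$ by the solution $\bar x$ of
$$x=\Pi(Ax+b).$$
In a Markov decision problem (MDP), $A$ is a discounted transition matrix. Bertsekas and Yu [4] extended the simulation approach to general large linear systems.

If $\|\Pi A\|\le\rho<1$, the standard bound [13, 15] is
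$$\|x^*-\bar x\|\le\frac1{\sqrt{1-\rho^2}}\,\|x^*-\Pi x^*\|.\tag{1}$$
Assuming only that $I-\Pi A$ is invertible, Yu and Bertsekas [14, 15] proved
$$\|x^*-\bar x\|\le\sqrt{1+\|(I-\Pi A)^{-1}\Pi A(I-\Pi)\|^2}\;\|x^*-\Pi x^*\|.\tag{2}$$
Their factor is attained for the worst $b$, and it is at most the factor in (1). A factor of this kind bounds the *amplification* of the best possible error.

### 1.2 Earlier lower bounds

Bound (2) settles the accuracy of one method. It leaves open whether a different kind of method could do better with comparable effort.

Mou, Pananjady and Wainwright [8] showed that factors like (2) are necessary, up to constants, for independent observations in high dimension. Amortila, Jiang and Szepesvári [2] obtained such results for off-policy data. In both works the algorithm receives its data passively, and the hard matrices are constructed for the proof. For algorithms that choose their queries, Andoni, Krauthgamer and Pogrow [3] and Montanaro and Shao [7] constructed hard matrices for related local problems.

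### 1.3 The form of the new result

We treat each given pair $(A,\xi)$ and allow adaptive queries. The main result is a converse to (1): any amplification guarantee of the kind described in the abstract comes from a contraction of a preconditioned equation. The amplification is preserved to any desired accuracy, and the number of queries is preserved up to a polynomial.

Section 2 defines the model, and Section 3 gives the lemmas. Sections 4 and 5 contain the main results and their applications. The letters $c,c_0,c_1,\dots$ denote universal constants.

## 2 Queries and Preconditioners: Motivations

**Arbitrary algorithms.** An input is a pair $(\Phi,b)$, where the columns of the $n\times k$ matrix $\Phi$ span $S$. We assume that the columns are orthogonal and have equal norms, which is no restriction when $k=1$. Let $\phi(i)'$ be the $i$th row, let $|\cdot|$ be the unweighted Euclidean norm, and let $\Xi=\operatorname{diag}(\xi)$.

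There are two kinds of query:

- A *read* of state $i$ returns $\phi(i)$ and $b_i$.
- A *draw* returns a random state $i$ with probability proportional to $\xi_i|\phi(i)|^2$.

Draws are leverage score sampling [5]. Such access is standard in sublinear linear algebra [11], since otherwise even locating a basis vector may require a search of all states.

An algorithm may be any measurable, randomized, adaptive procedure. It knows $A$ and $\xi$ and has unlimited computation, so simulating transitions is free. It has *amplification $C$* on a family of subspaces if, for every $b$ and every input basis of a subspace in the family, it returns $\hat x\in S$ with
$$\|x^*-\hat x\|\le C\|x^*-\Pi x^*\|$$
with probability at least $2/3$. We call one-dimensional subspaces *lines*.

**Preconditioned equations.** A *preconditioner* is a random $n\times n$ matrix $K$ with square integrable entries and mean $\bar K$. The vector $x^*$ satisfies
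$$x=(I-\bar KL)x+\bar Kb.\tag{3}$$
TD(0) corresponds to $K=I$. If $A=\alpha P$ with $P$ stochastic, truncated TD($\lambda$) takes row $i$ of $K$ to be $\sum_{t<m}(\lambda\alpha)^te_{i_t}'$, where $i_0=i,i_1,\dots$ is a simulated trajectory.

Two quantities measure the effort of simulating (3). Let $w(K)$ be the least integer $w\ge1$ such that every row of $K$ almost surely has at most $w$ nonzero entries. Let
$$\nu(K)=\max\Big\{1,\ \sup_{\|x\|=1}E\|KLx\|^2\Big\}.$$
The *cost* of $K$ is $w(K)\nu(K)$. Only $KL$ is required to be bounded, so the entries of a row of $K$ may be large and cancel one another.

For a subspace $V$ with projection $\Pi_V$, and for $s\ge1$, define
$$\rho_s(V)=\inf\big\{\|\Pi_V(I-\bar KL)\|:\ w(K)\nu(K)\le s\big\}.\tag{4}$$
This is the best modulus available at cost $s$. It depends on $A$, $\xi$ and $V$, but not on $b$. Taking $K=0$ shows that it is at most 1.

The space $V$ may be $S$ itself, the span of a dictionary of candidate features, or all of $\mathbb R^n$. We write $\rho_s=\rho_s(\mathbb R^n)$.

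## 3 Technical Lemmas

In Lemmas 1–3 we take $\xi_i=1$. This loses no generality, because the change of variables $x\mapsto\Xi^{1/2}x$ preserves sparsity, costs, moduli and both kinds of query.

We use Sion's minimax theorem [10] in the following form. Suppose $f$ is continuous, concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set. Then $\max\inf f=\inf\max f$.

The first lemma produces a vector that is strongly correlated with the solution, although its entries are nearly uncorrelated with every small set of entries of $b$.

**Lemma 1.** *Let $q,T\ge1$ be integers. There are centered, jointly Gaussian vectors $x\in\mathbb R^n$ and $\psi\in V$, and a number $a\in[\rho_{qT}(V),1]$, such that*
$$E\|x\|^2=1,\quad E\langle\psi,x\rangle=a^2,\quad E\|\psi\|^2\le a^2,\quad E\|x-\psi\|^2\le1-a^2.$$
*Moreover, if $b=Lx$ and $m_i=\max_{|J|\le q}\operatorname{Var}E[\psi_i\mid b_J]$, then $\sum_im_i\le1/T$.*

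*Proof.* For a preconditioner with $w(K)\le q$, put
$$M(K)=(I-\bar KL)'\Pi_V(I-\bar KL)+T^{-1}L'E[K'K]L.$$
If $\nu(K)\le T$, the first term has norm at least $\rho_{qT}(V)^2$. Otherwise the second term has norm greater than 1. In both cases $\|M(K)\|\ge\rho_{qT}(V)^2$.

The pairs $(\bar K,E[K'K])$ form a convex set, since laws can be mixed. For $\Sigma\succeq0$, the function $\operatorname{tr}\Sigma M(K)$ is convex in this pair. The minimax theorem therefore gives $\Sigma\succeq0$ of trace 1 such that, for $x\sim N(0,\Sigma)$ independent of $K$ and $b=Lx$,
$$E\|\Pi_V(x-\bar Kb)\|^2+T^{-1}E\|Kb\|^2\ge\rho_{qT}(V)^2\quad\text{whenever }w(K)\le q.\tag{5}$$

Let $\mathcal H$ be the space of random variables linear in $x$, with the $L^2$ norm $|\cdot|_2$. Let $\mathcal H_J$ be the span of the $b_j$ with $j\in J$. Since $L$ is invertible, these subspaces span $\mathcal H$. Hence
$$|y|_*=\min\Big\{\sum_{|J|\le q}|y_J|_2:\ y=\sum_{|J|\le q}y_J,\ y_J\in\mathcal H_J\Big\}$$
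is a norm on $\mathcal H$.

Every $u\in\mathcal H^n$ has the form $\bar Kb$, with $w(K)\le q$ and $E\|Kb\|^2=\sum_i|u_i|_*^2$. To construct row $i$, take an optimal decomposition $u_i=\sum_Jy_J$ and choose $J$ with probability $|y_J|_2/|u_i|_*$. Use the coefficients of $y_J$ in terms of $b_J$, divided by this probability. If $u_i=0$, use the zero row.

By (5), the coercive function
$$g(u)=E\|\Pi_V(x-u)\|^2+T^{-1}\sum_i|u_i|_*^2$$
has a minimum $a^2$ between $\rho_{qT}(V)^2$ and $g(0)\le1$. Let $u$ be a minimizer and set $\psi=\Pi_V(x-u)$.

Differentiating $g(tu)$ at $t=1$ gives $E\langle\psi,u\rangle=T^{-1}\sum_i|u_i|_*^2$. Therefore
$$a^2=E\|\psi\|^2+E\langle\psi,u\rangle=E\langle\psi,x\rangle .$$
It follows that $E\|\psi\|^2\le a^2$ and $E\|x-\psi\|^2=1-2a^2+E\|\psi\|^2\le1-a^2$.

Finally, replace $u_i$ by $u_i+ty$, where $y\in\mathcal H_J$ and $|y|_2=1$, and let $t\downarrow0$. Since $|y|_*\le1$, minimality gives $E[\psi_iy]\le|u_i|_*/T$. Gaussian conditional expectation is orthogonal projection, so $m_i\le|u_i|_*^2/T^2$. Summing gives $\sum_im_i\le a^2/T$. ∎

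The next lemma shows that weak local correlations hide the sign of a basis vector. Noise is added only to the basis vector. Noise added to $b$ would be magnified by $L^{-1}$, and avoiding it is what makes the results independent of conditioning.

**Lemma 2.** *Let $(\psi,b)$ be centered and jointly Gaussian. Let $\phi=\psi+\zeta$, where the $\zeta_i\sim N(0,\sigma_i^2)$, $\sigma_i>0$, are independent of each other and of $(\psi,b)$. Suppose that*
$$\operatorname{Var}E[\psi_i\mid b_J]\le\delta\sigma_i^2\qquad\text{for all }i\text{ and }|J|\le q.$$
*For any algorithm making at most $q$ reads and no draws, the laws of its transcripts on $(\phi,b)$ and on $(-\phi,b)$ are within total variation distance $8\omega$, where $\omega=q^{3/2}\sqrt\delta$.*

*Proof.* We may assume that $\omega\le1$, that every $\sigma_i=1$, and that the algorithm is deterministic and never repeats a read. Let $P_0$ be the law under which $\phi$ and $b$ keep their marginals but are independent. By symmetry it suffices to show that the transcript on $(\phi,b)$ is within $4\omega$ of the transcript under $P_0$.

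Fix $J$ with $|J|\le q$. Put
$$\Gamma=\operatorname{Cov}(\phi_J),\qquad \mu=E[\psi_J\mid b_J],\qquad \Gamma_1=\Gamma-\operatorname{Cov}(\mu).$$
Given $b_J$, the vector $\phi_J$ has law $N(\mu,\Gamma_1)$. The added noise gives $\Gamma_1\succeq I$, and the hypothesis gives $\operatorname{tr}\operatorname{Cov}(\mu)\le q\delta$. Hence
$$I\preceq\Gamma_1\preceq\Gamma\preceq(1+q\delta)\Gamma_1.$$

Let $\Lambda_J$ be the likelihood ratio of $(\phi_J,b_J)$ with respect to $P_0$, and let $X=|\Gamma^{-1/2}\phi_J|$. Then
$$-2\log\Lambda_J=\log\frac{\det\Gamma_1}{\det\Gamma}+|\Gamma_1^{-1/2}(\phi_J-\mu)|^2-X^2\le(1+q\delta)(X+|\mu|)^2-X^2.\tag{6}$$

Whether the algorithm reads a given sequence of states is determined by the values at those states. So the likelihood ratio of its transcript is $\Lambda_J$, evaluated at the set $J$ actually read. For the same reason, each new observation has the conditional law it would have had if the sequence had been fixed in advance.

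Under $P_0$, form the normalized prediction error of each observed entry of $\phi$ given the earlier ones. Do the same for $b$, calling the results $z_t$ and setting $z_t=0$ when the conditional variance vanishes. Each of these variables is conditionally standard normal or zero.

The squares of the errors for $\phi$ sum to $X^2$, so $E_0X^2\le q$. Each entry of $\mu$ is a linear combination of the $z_t$ whose squared coefficients sum to at most $\delta$. Thus $|\mu|^2\le q\delta\sum_tz_t^2$, and $E_0|\mu|^2\le q^2\delta$.

The right side of (6) is nonnegative, and $1-\Lambda\le-\log\Lambda$. By Cauchy–Schwarz, the total variation distance satisfies
$$E_0(1-\Lambda_J)_+\le\tfrac12q^2\delta+(1+q\delta)\big(\omega+\tfrac12q^2\delta\big)\le4\omega.\qquad∎$$

We now allow draws. The norm of $\phi$ need not concentrate, so we weight the output by $\|\phi\|^2$.

**Lemma 3.** *In the setting of Lemma 2, suppose that $E\|\phi\|^2\le2$ and $q=R+D+1$, where $R,D$ are positive integers. Let an algorithm make at most $R$ reads and draws, and let $\theta_\pm\in[-1,1]$ be its output on $(\pm\phi,b)$. Then for every $h\ge1$,*
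$$E\big[(\theta_+-\theta_-)\|\phi\|^2\big]\le60Re^{-h/4}+8hR/D+32h\omega.$$

*Proof.* Put $v_i=E\phi_i^2$, $v=\sum_iv_i\le2$, and $\Delta=\sum_i(\phi_i^2-hv_i)_+$. For standard normal $Z$ we have $Ee^{Z^2/4}=\sqrt2$. Together with $t_+\le4e^{t/4-1}$, this gives $E\Delta\le6e^{-h/4}$.

Replace each draw by rejection sampling. Propose $i$ with probability $v_i/v$, read it, and accept with probability $\min\{1,\phi_i^2/(hv_i)\}$. Given the input, each proposal is accepted with probability
$$p=(\|\phi\|^2-\Delta)/(hv).$$
The accepted state is within total variation distance $\Delta/\|\phi\|^2$ of a true draw. If more than $D$ proposals are needed in total, stop and output 0. Call the resulting output $\tilde\theta$.

By coupling and Markov's inequality, the conditional probability that $\tilde\theta\ne\theta$ is at most
$$R\Delta/\|\phi\|^2+\min\{1,R/(pD)\}.$$
Since $\|\phi\|^2=\Delta+hvp$, this probability times $\|\phi\|^2$ is at most $(R+1)\Delta+2hR/D$.

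Read one more state $j$, chosen independently with probability $v_j/v$, and set
$$F=\tilde\theta\,v\min\{\phi_j^2/v_j,\,h\}.$$
The mean of $F$ over $j$ is $\tilde\theta(\|\phi\|^2-\Delta)$. For either sign, therefore,
$$\big|EF_\pm-E[\theta_\pm\|\phi\|^2]\big|\le(2R+3)E\Delta+4hR/D\le30Re^{-h/4}+4hR/D.$$
The statistic $F$ uses at most $q$ reads and satisfies $|F|\le2h$. Lemma 2 gives $|EF_+-EF_-|\le32h\omega$, and the result follows. ∎

The last lemma bounds $\rho_s(V)$ from below in examples. Here $\xi$ is arbitrary.

**Lemma 4.** *Let $z\in V$ and $x$ be nonzero square integrable random vectors, and let $b=Lx$. Suppose there are numbers $t_j,\mu\ge0$ such that $E[bb']\succeq\operatorname{diag}(t_j^2)$ and $|E[z_ib_j]|\le\mu t_j(Ez_i^2)^{1/2}$ for all $i,j$. Then*
$$\rho_s(V)\ge\frac{E\langle z,x\rangle}{(E\|z\|^2E\|x\|^2)^{1/2}}-\mu\sqrt s.$$

*Proof.* If $y$ is a fixed vector with at most $w$ nonzero entries, then
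$$|E[z_i\,y'b]|\le\mu(Ez_i^2)^{1/2}\sum_j|y_j|t_j\le\mu\sqrt w\,\big(Ez_i^2\,E(y'b)^2\big)^{1/2}.$$
Apply this to the rows of an independent preconditioner of cost at most $s$. Cauchy–Schwarz gives
$$E\langle z,\bar KLx\rangle\le\mu\sqrt s\,(E\|z\|^2E\|x\|^2)^{1/2}.$$
Since $z\in V$, we also have
$$E\langle z,(I-\bar KL)x\rangle\le\|\Pi_V(I-\bar KL)\|\,(E\|z\|^2E\|x\|^2)^{1/2}.$$
Add the two inequalities. ∎

## 4 Main Results

### 4.1 The direct bound

Draw $N$ states $i_1,\dots,i_N$. For each $t$, let $y_t'$ be an independent copy of row $i_t$ of $K$. The *simulated projected equation* is
$$\sum_{t=1}^N\frac{\phi(i_t)}{|\phi(i_t)|^2}\;y_t'(b-L\Phi r)=0,\qquad\hat x=\Phi r.\tag{7}$$
This is least squares TD applied to (3). The states at which it reads $b$ do not depend on $b$, and its output is linear in $b$. The following theorem is the usual argument for (1), with sampling error included.

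**Theorem 1.** *Let $K$ have cost at most $s$. Suppose that $\|\Pi(I-\bar KL)\|\le\rho$, $\varepsilon>0$ and $\rho+\varepsilon<1$. Take $N=\lceil4k(k+1)\nu(K)/\varepsilon^2\rceil$. For every $b$, with probability at least $3/4$, equation (7) has a unique solution and*
$$\|x^*-\hat x\|\le\frac{\|x^*-\Pi x^*\|}{\sqrt{1-(\rho+\varepsilon)^2}}.$$
*If $A$ has at most $d$ nonzero entries per row, at most $9(d+3)k^2s/\varepsilon^2$ queries are used.*

*Proof.* Rescaling $\Phi$ does not change $\hat x$, so assume $\Phi'\Xi\Phi=I$. Define
$$Zx=\frac kN\sum_t\frac{\phi(i_t)}{|\phi(i_t)|^2}\,y_t'Lx.$$
Then $EZ=\Phi'\Xi\bar KL$ and $E|(Z-EZ)x|^2\le k\nu(K)\|x\|^2/N$.

Sum this inequality over an orthonormal basis of $W=S+\operatorname{span}(x^*)$ and apply Markov's inequality. With probability at least $3/4$, the restriction of $Z-EZ$ to $W$ has norm at most $\varepsilon$. On this event, every $e\in W$ with $Ze=0$ satisfies
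$$\|\Pi e\|\le\|\Pi(I-\bar KL)e\|+|(Z-EZ)e|\le(\rho+\varepsilon)\|e\|.$$
For $e\in S$ this forces $e=0$, so (7) is nonsingular. For $e=x^*-\hat x$, combine it with $\|e\|^2=\|\Pi e\|^2+\|x^*-\Pi x^*\|^2$ to obtain the error bound.

Each term of (7) takes at most $2+w(K)(d+1)$ queries, and $N\le9k^2\nu(K)/\varepsilon^2$. ∎

### 4.2 The converse

**Theorem 2.** *Let $I-A$ be invertible and let $V$ be any subspace. Let $0\le\rho<1$, $\eta\ge0$, $0<\varepsilon<1$ and $Q\ge1$.*

*Suppose that an algorithm making at most $Q$ queries has the following property. For every $b$ and every $\phi\ne0$ with $\|\phi-\Pi_V\phi\|\le\varepsilon\|\phi\|$, it returns $\hat x\in S=\operatorname{span}(\phi)$ such that, with probability at least $2/3$,*
$$\|\hat x-\Pi x^*\|\le\frac{\rho}{\sqrt{1-\rho^2}}\,\|x^*-\Pi x^*\|+\eta\|x^*\|.\tag{8}$$
*Then*
$$\rho_s(V)\le\rho+\eta+\varepsilon\qquad\text{for}\quad s=c\,Q^4\varepsilon^{-30}\log^{10}(2Q/\varepsilon).$$

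*Proof.* Take $\xi_i=1$ and write $\beta=\rho/\sqrt{1-\rho^2}$.

*Parameters.* For a fixed input, the coefficients of $\hat x$ that satisfy (8) form an interval. Taking the median of independent runs therefore reduces the failure probability to $\varepsilon^4/512$, using $R\le c_2Q\log(2/\varepsilon)$ queries. Set
$$h=c_3\log(2Q/\varepsilon),\quad D=\lceil c_4hR/\varepsilon^4\rceil,\quad q=R+D+1,\quad T=\lceil c_5h^2q^3/\varepsilon^{14}\rceil,$$
and put $\tau=\varepsilon^3/16$ and $\delta=2/(T\tau^2)$.

For large enough $c_3,c_4,c_5$, each of the three terms in Lemma 3 is at most $\varepsilon^4/64$. For large enough $c$, we have $qT\le s$. Suppose, for a contradiction, that $\rho_{qT}(V)>\rho+\eta+\varepsilon$.

*The hard input.* Take $x,\psi,b,a,m_i$ from Lemma 1, so that $x^*=x$ and $a>\rho+\eta+\varepsilon$. In particular $\rho<1-\varepsilon$, and so $\beta\le\varepsilon^{-1/2}$.

Let $\phi=\psi+\zeta$, with independent Gaussian noise of variances
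$$\sigma_i^2=\tfrac12\tau^2(Tm_i+1/n).$$
Then $E\|\zeta\|^2\le\tau^2$, $E\|\phi\|^2\le2$ and $m_i\le\delta\sigma_i^2$. Thus Lemma 3 applies.

Define
$$G=\langle\phi,x\rangle-\|\phi\|\big(\beta\|x-\phi\|+\eta\|x\|\big).$$
We have $\beta\sqrt{1-a^2}\le\rho$ and $\beta\tau\le\varepsilon/2$. By Cauchy–Schwarz,
$$\begin{aligned}EG&\ge a^2-(a+\tau)\big(\beta\sqrt{1-a^2}+\beta\tau+\eta\big)\\&\ge a^2-(a+\tau)(a-\varepsilon/2)\ \ge\ a(\varepsilon/2-\tau)\ \ge\ \varepsilon^2/4.\end{aligned}\tag{9}$$

*The algorithm detects the sign.* Let $t_\pm$ be the coefficient returned on the input $(\pm\phi,b)$, so that $\hat x=\pm t_\pm\phi$. Put $M=4/\varepsilon^2$, and let $\theta_\pm$ be $t_\pm/M$ truncated to $[-1,1]$.

If $\|\zeta\|\le\varepsilon\|\phi\|$, the input satisfies the hypothesis of the theorem, because $\psi\in V$. Call a run *good* if this inequality and (8) both hold. Then
$$E\big[\|\phi\|^2\,1_{\text{not good}}\big]\le\frac{\tau^2}{\varepsilon^2}+\frac{2\varepsilon^4}{512}=\frac{\varepsilon^4}{128}.\tag{10}$$

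On a good run, (8) and $\|x-\Pi x\|\le\|x-\phi\|$ give $\pm t_\pm\|\phi\|^2=\langle\phi,\hat x\rangle\ge G$. To account for truncation, let $G'=G-\|x\|^2/(4M)$. We always have
$$G'\le\|\phi\|\|x\|-\|x\|^2/(4M)\le M\|\phi\|^2.$$
Hence $\pm M\theta_\pm\|\phi\|^2\ge G'$ on good runs. On all other runs,
$$\pm M\theta_\pm\|\phi\|^2\ge-M\|\phi\|^2\ge G'-2M\|\phi\|^2.$$
Using (9) and (10), we obtain for either sign
$$M\,E\big[\pm\theta_\pm\|\phi\|^2\big]\ge\frac{\varepsilon^2}4-\frac{\varepsilon^2}{16}-\frac{\varepsilon^2}{16}=\frac{\varepsilon^2}8.$$
Adding the two inequalities gives $E[(\theta_+-\theta_-)\|\phi\|^2]\ge\varepsilon^4/16$. Lemma 3 bounds the same quantity by $3\varepsilon^4/64$, a contradiction. ∎

Notes:

- With $\eta=0$, condition (8) says exactly that the amplification is at most $1/\sqrt{1-\rho^2}$. The term $\eta\|x^*\|$ allows for an additive statistical error.
- The theorem assumes no contraction, sparsity or conditioning, and $s$ does not depend on $n$.
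- Suppose a $Q$-query algorithm has amplification $C\ge1$ on all lines. Taking $\rho^2=1-C^{-2}$ and $\varepsilon=1/(4C^2)$ gives
$$1-\rho_s\ge\frac1{4C^2}\qquad\text{for all }s\ge(2QC)^{c_1}.\tag{11}$$
- Gaussian priors are a classical way to reduce nonlinear methods to linear ones [12]. Hiding a global correlation in two Gaussian vectors is the idea behind the Forrelation lower bound [1]. Here the pair is obtained by duality from an arbitrary equation. The conclusion is similar in spirit to the reduction of streaming algorithms to linear sketches [6].

### 4.3 Optimality of projected equations

**Theorem 3.** *Let $A$ have at most $d$ nonzero entries per row, and let $0<\varepsilon<1$. Suppose a $Q$-query algorithm has amplification $C\ge1$ on all lines $\operatorname{span}(\phi)$ with $\|\phi-\Pi_V\phi\|\le\varepsilon\|\phi\|$.*

*Then there is a single preconditioner for which (7) has amplification $(1+\varepsilon)C$ on every subspace $S\subseteq V$. In dimension $k$ it uses at most*
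$$(d+3)\,k^2\,Q^4\operatorname{poly}(C/\varepsilon,\log2Q)$$
*queries, where the polynomial is universal.*

*Proof.* Put $\rho^2=1-C^{-2}$ and $\varepsilon'=\varepsilon/(14C^2)$. Theorem 2, applied with $\varepsilon'$, gives a preconditioner with $\|\Pi_V(I-\bar KL)\|\le\rho+2\varepsilon'$. The same bound holds with $\Pi$ in place of $\Pi_V$ whenever $S\subseteq V$. Apply Theorem 1 with $\varepsilon'$, and note that
$$1-(\rho+3\varepsilon')^2\ge C^{-2}-7\varepsilon'=C^{-2}(1-\varepsilon/2)\ge C^{-2}(1+\varepsilon)^{-2}.\qquad∎$$

Notes:

- Since (2) is at least as sharp as (1), the Yu–Bertsekas factor of the preconditioned equation (3) is at most $(1+\varepsilon)C$ for every $S\subseteq V$. Thus their bound, minimized over preconditioners of polynomial cost, also limits all other algorithms. Taking $V=S$ gives a local statement at each subspace.
- The conclusion also extends to subspaces near $V$. If every unit vector of $S$ is within $\gamma$ of $V$, then $\|\Pi(I-\bar KL)\|\le\|\Pi_V(I-\bar KL)\|+\gamma(1+\sqrt{\nu(K)})$.

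The output need not lie in $S$. A *two-stage algorithm* first makes at most $Q$ queries off-line. Given any state $i$, it then returns an estimate $\tilde x_i$ using fresh randomness and at most $Q$ further queries. This covers rollout and tree search. We say that it has *factor $\beta$* if, for every input, with probability at least $3/4$ over the first stage,
$$\sum_i\xi_i\,E(\tilde x_i-x_i^*)^2\le\beta^2\|x^*-\Pi x^*\|^2.$$

**Corollary 1.** *Let $0\le\rho<1$, $0<\varepsilon<1$ and $\beta(\rho)=\rho/\sqrt{1-\rho^2}$.*

*(a) If a two-stage algorithm has factor $\beta=\beta(\rho)$ on all lines, then $\rho_s\le\rho+2\varepsilon$ for $s=Q^4\operatorname{poly}(1+\beta,1/\varepsilon,\log2Q)$.*

*(b) Let $K$ have cost $s$ and satisfy $\|I-\bar KL\|\le\rho<1-\varepsilon$. Then (7), followed by one lookahead step, has factor $\beta(\rho+\varepsilon)$ on all subspaces. If $A$ has at most $d$ nonzero entries per row, the lookahead uses $O((d+1)s/\varepsilon^2)$ reads per state.*

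*Proof.* (a) Condition on a successful first stage. Draw $N=\lceil12(1+\beta)^2/\varepsilon^2\rceil$ states, and let $t$ be the average of $\tilde x_i/\phi_i$ over them. Then $(Et)\phi=\Pi E\tilde x$, which is within $\beta\|x^*-\Pi x^*\|$ of $\Pi x^*$. Also,
$$\|\phi\|^2\operatorname{Var}t\le E\|\tilde x\|^2/N\le(1+\beta)^2\|x^*\|^2/N.$$
By Chebyshev's inequality, $t\phi$ satisfies (8) with $\eta=\varepsilon$, with overall probability at least $\frac34\cdot\frac{11}{12}>\frac23$. Apply Theorem 2.

(b) Let $\tilde K$ be the average of $\lceil\nu(K)/\varepsilon^2\rceil$ fresh copies of $K$. Then
$$E\|(I-\tilde KL)x\|^2\le(\rho^2+\varepsilon^2)\|x\|^2.\tag{12}$$
Set $\tilde x=\hat x+\tilde K(b-L\hat x)$. Since $x^*-\tilde x=(I-\tilde KL)(x^*-\hat x)$, Theorem 1 completes the proof. ∎

Any finite amplification guarantee can also be improved to one near 1.

**Corollary 2.** *Let $A$ have at most $d$ nonzero entries per row, and suppose a $Q$-query algorithm has amplification $C$ on all lines. Then for every $\varepsilon\in(0,1)$, amplification $1+\varepsilon$ is attainable on all $k$-dimensional subspaces with at most $k^2(2/\varepsilon)^p$ queries. The exponent $p$ depends only on $d$, $Q$ and $C$.*

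*Proof.* By (11) and the averaging in (12), there is a preconditioner $K$ with $w(K)\le w$ and $E\|(I-KL)x\|^2\le\varrho^2\|x\|^2$. Here $w$ and $\varrho<1$ depend only on $Q$ and $C$.

Take independent copies $K_j$, and define $K^{(0)}=0$ and
$$K^{(j)}=K^{(j-1)}+K_j(I-LK^{(j-1)}).$$
Then $I-K^{(j)}L=(I-K_jL)\cdots(I-K_1L)$. So $K^{(j)}$ has modulus at most $\varrho^j$, and $\nu(K^{(j)})\le4$. By induction, $w(K^{(j)})\le(1+w(d+2))^j$.

Choose the least $j$ with $\varrho^j\le\varepsilon/4$, and apply Theorem 1 with $\varepsilon/4$. ∎

## 5 Applications to MDP and to General Sparse Systems

### 5.1 The exploration case

Let $A=\alpha P$, where $P$ is stochastic and $0<\alpha<1$. Let $\xi$ be a positive invariant distribution of $(1-\gamma)P+\gamma P^e$. Here $P^e$ is an exploratory transition matrix, used at rate $\gamma\in(0,1)$.

Bertsekas and Yu [4] showed that $\gamma<1-\alpha^2$ suffices for contraction. This threshold turns out to be sharp for all algorithms, even those that know $P$.

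**Proposition 1.** *(a) Let $\gamma<1-\alpha^2$, and let each state have at most $d$ successors under $P$. For $0<\varepsilon<1$, amplification $1+\varepsilon$ is attainable with $k^2(2/\varepsilon)^p$ queries, where $p$ depends only on $\alpha,\gamma,d$.*

*(b) Let $\gamma>1-\alpha^2$. There are $d$ and $p>0$, depending only on $\alpha$ and $\gamma$, and examples with at most $d$ successors per state and arbitrarily large $n$, with the following property. Every $Q$-query algorithm with amplification $C$ on all lines satisfies $QC\ge n^p$.*

*Proof.* Put $\chi=\alpha^2/(1-\gamma)$.

(a) Since $\xi'P\le\xi'/(1-\gamma)$, Jensen's inequality gives $\|A\|\le\sqrt\chi<1$. The preconditioner $\sum_{j<m}A^j$ has modulus at most $\chi^{m/2}$ and cost at most $4(d+1)^m$. Apply Theorem 1.

(b) Now $\chi>1$. Take a complete $d$-ary tree of depth $m$, with $d=\lceil2\chi\rceil$. Let $P$ move to a uniformly chosen child, with absorbing leaves, and let $P^e$ jump to the root. Level $t<m$ has total weight $\gamma(1-\gamma)^t$, and level $m$ has total weight $(1-\gamma)^m$.

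Let $z_i=Z\alpha^{-t}$ on level $t$, where $Z$ is standard normal. Let $e$ have independent $N(0,\sigma^2)$ entries at the leaves, independent of $Z$, with $\sigma^2=\alpha^{-2m}\chi^{m/2}$. At each internal state, let $e$ equal $\alpha$ times its average over the children. Set $x=z+e$.

Then $b=Lx$ vanishes at internal states and equals $(1-\alpha)x$ at the leaves. Lemma 4 applies with $\mu=\chi^{-m/4}$, taking $t_j=(1-\alpha)\sigma$ at the leaves and $t_j=0$ elsewhere. Moreover, $E\|z\|^2\ge\gamma$ and
$$E\|e\|^2\le\sum_{t=0}^m(1-\gamma)^t\sigma^2(\alpha^2/d)^{m-t}\le2\chi^{-m/2}.$$
The ratio in Lemma 4 equals $(1+E\|e\|^2/E\|z\|^2)^{-1/2}$. Hence
$$1-\rho_s\le\gamma^{-1}\chi^{-m/2}+\sqrt s\,\chi^{-m/4}.$$
Comparison with (11) shows that $QC$ grows at least exponentially in $m$. Since $n\le d^{m+1}$, the claim follows. ∎

This example has large costs at rarely visited states. It concerns error relative to $\|x^*-\Pi x^*\|$, and does not rule out additive guarantees for bounded costs.

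### 5.2 The price of improving the standard bound

For an MDP without exploration, the trajectory preconditioner with $\lambda=1$ has modulus at most $\alpha^m$ and cost at most $4m/(1-\alpha)^2$. The bias is therefore removable at polynomial cost. For general contractions this is false.

Take uniform weights, $\alpha\in[1/2,1)$ and $\kappa=1/(1-\alpha)$. For each $A$, consider the infimum of the amplifications attainable on all lines with $Q$ queries. Let $C^*(\alpha,Q)$ be its supremum over all $n$ and all $A$ with $\|A\|\le\alpha$ and at most three nonzero entries per row.

**Proposition 2.** *There is a constant $c_0$ such that, for $Q\ge\kappa^{c_0}$,*
$$C^*(\alpha,Q)^2=\Theta\Big(1+\frac{\kappa}{\log Q}\Big),$$
*with universal implied constants.*

*Proof.* For the upper bound, use $K=\sum_{j<m}A^j$ and $\varepsilon=(1-\alpha^m)/2$ in Theorem 1. This takes at most $864\kappa^23^m$ queries and gives
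$$C^2\le\frac2{1-\alpha^m}\le2\Big(1+\frac\kappa m\Big).$$
For $c_0\ge24$ we may take $m=\lfloor\frac12\log_3Q\rfloor$.

For the lower bound we use a layered Hadamard construction, of the kind used in [7]. Write $x=(x_0,\dots,x_m)$, with each block indexed by $\{0,1\}^m$. Let $H_t$ be the orthogonal $2\times2$ Hadamard matrix acting on bit $t$. Define
$$(Ax)_0=\alpha^2x_0+\alpha\sqrt{1-\alpha^2}\,H_1x_1,\qquad(Ax)_t=\alpha H_{t+1}x_{t+1}\ \ (0<t<m),\qquad(Ax)_m=0.$$
Then $\|A\|\le\alpha$, and each row has at most three nonzero entries.

Let $x_0$ be standard Gaussian, and for $t\ge1$ set
$$x_t=\sqrt{1-\alpha^2}\,\alpha^{-t}H_t\cdots H_1x_0.$$
Put $z=(x_0,0,\dots,0)$. We have $Lx=(0,\dots,0,x_m)$ and $\|x\|=\alpha^{-m}\|z\|$. All entries of $H_m\cdots H_1$ are $\pm2^{-m/2}$, so Lemma 4 gives
$$\rho_s\ge\alpha^m-\sqrt{s2^{-m}}.$$

Take $s=(2Q\kappa)^{c_1}$ and $m=\lceil\log_2(s\kappa^2)\rceil=O(\log Q)$. If an algorithm has amplification $C\le\kappa$, then (11) gives
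$$\frac1{4C^2}\le1-\rho_s\le\frac{m+1}\kappa.$$
If $C>\kappa$, the required bound is immediate. Together with $C\ge1$, this proves the claim. ∎

Thus, in the worst case, a number of queries polynomial in $\kappa$ improves the order $\sqrt\kappa$ of (1) only by a factor of order $\sqrt{\log\kappa}$. Bounded amplification requires $e^{\Omega(\kappa)}$ queries.

## 6 Discussion

What has been proved:

- For each sparse system, the moduli $\rho_s(V)$ determine the best amplification near $V$, up to polynomial changes in the number of queries and in the size of the neighborhood.
- Adaptivity and nonlinear use of $b$ save at most a polynomial number of queries over a preconditioned projected equation. This places comparisons of particular methods, such as TD and Bellman residual minimization [9], within a result about all algorithms.
- A guarantee for lines implies nearly the same guarantee for subspaces of every dimension.

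Limitations:

- The results count queries, with $A$ and $\xi$ known. Theorem 2 proves that the preconditioner exists, but gives no fast way to find it.
- The converse holds for dense $A$. The matching query bound needs sparse rows in order to evaluate $L\Phi$.
- The polynomial in Theorem 2 is not optimized, and the best exponent of $Q$ remains open.
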